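\documentclass[11pt]{article}

\usepackage{bm}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\usepackage{typearea}
\typearea{12}

\begin{document}
\title{Recovery of Shapes from the Wasserstein Geometry\\ of Affine Deformations under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Wasserstein metric of an elliptically symmetric affine deformation model is known to be independent of the waveform, that is, of the shape being deformed.
We prove a converse under Gaussian noise in every dimension $d\ge2$.
Consider two standardized waveforms with finite moments of all orders, one of which is determined by its moments, and add Gaussian noise to both.
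If the resulting models have the same Wasserstein information matrix for an unbounded set of noise levels, then either both waveforms are spherically symmetric or they are equal up to the reflection $z\mapsto-z$.
For compactly supported waveforms, any set of noise levels with a positive accumulation point suffices, while the statement is false without noise.
Under the same moment conditions, we also give two classes of models in which a single Wasserstein metric determines the waveform up to reflection, even if it is spherical.
The proof reads the cumulants of the waveform from the poles of the metric in an anisotropy parameter.
\end{abstract}

\section{Introduction}

This paper is concerned with the information that the Wasserstein geometry of a statistical model carries about the shape of its distributions.

Otto's metric \cite{Otto} was pulled back to parametric models by Chen and Li \cite{ChenLi}, and Li and Zhao \cite{LZ} developed from it the Wasserstein score, information matrix and Cram\'er--Rao inequality.
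Later work has treated the attainment of this inequality \cite{NM,GJS}, the trade-off with the usual variance \cite{JYGS}, and the curvature of particular models \cite{FNM}.
In these studies the model is given and its geometry is derived.
We go in the opposite direction.

A \emph{waveform} is a probability distribution $f$ on $\R^d$ with mean zero and identity covariance.
Its affine deformation model $\mathcal{M}_f$ consists of the distributions of
\begin{equation}\label{model}
x=\mu+\Lambda^{-1}z,\qquad z\sim f,
\end{equation}
with parameter $\theta=(\mu,\Lambda)$, where $\Lambda$ is non-singular.
We call $f$ \emph{spherical} if it is invariant under orthogonal transformations, so that $\mathcal{M}_f$ is an elliptical model.
Gelbrich \cite{Gelbrich} found that the $L^2$-Wasserstein divergence on $\mathcal{M}_f$ is the same for all spherical $f$.
Amari and Matsuda \cite{AM} showed that the Wasserstein scores and the Wasserstein estimator are also the same.
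They interpreted this as a separation of shape from deformation, and they studied robustness against the change of waveform caused by additive noise.
For general waveforms there are bounds on the divergence \cite{Gelbrich,HK}, but no comparable formula.

How far does this separation extend?
For the Fisher metric, the corresponding question has an easy answer.
By invariance, the Fisher metric of $\mathcal{M}_f$ is fixed by its value at one point, so it records only finitely many numbers about $f$.
The elliptical case suggests that the Wasserstein metric records even fewer.
We show that, in the presence of noise, it records all the moments up to reflection, unless they are rotation invariant.

To be precise, let $\xi$ be a standard Gaussian vector independent of $z$, and let $f_\sigma$ be the waveform of $(z+\sigma\xi)/\sqrt{1+\sigma^2}$.
Let $f^-$ be the distribution of $-z$.
We say that two models have the same Wasserstein metric ($W$-metric) if their Wasserstein information matrices are equal as functions of the parameter.
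Suppose that $d\ge2$, that $f$ and $g$ have finite moments of all orders, and that $f$ is determined by its moments.
An exponential moment is sufficient for the last condition, so it holds for all log-concave waveforms and all finite Gaussian mixtures.
Our main result (Theorem~\ref{th_main}) is that $\mathcal{M}_{f_\sigma}$ and $\mathcal{M}_{g_\sigma}$ have the same $W$-metric for an unbounded set of $\sigma$ if and only if
\begin{equation}\label{alt}
\text{$f$ and $g$ are both spherical,}\quad\text{or}\quad g\in\{f,f^-\}.
\end{equation}
No genericity is assumed.
The slightest departure from spherical symmetry exposes the entire waveform, including the radial part that was hidden before.

For compactly supported waveforms violating \eqref{alt}, the two metrics differ at all but countably many noise levels (Theorem~\ref{th_small}), although they can coincide at $\sigma=0$ (Proposition~\ref{prop_hidden}).
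Under the moment conditions above, we also obtain uniqueness up to reflection from a single metric, with no exception for spherical shapes (Theorem~\ref{th_single}).
This holds when \eqref{model} is observed with Gaussian noise of unknown covariance.
It also holds in the noiseless model \eqref{model} among waveforms with a continuous positive density whose last two coordinates are Gaussian and independent of the rest, as in non-Gaussian component analysis \cite{NGCA}.

The closest earlier problem that we know is the conjecture of Guo, Wu, Shamai and Verd\'u \cite{GWSV} that the minimum mean square error in Gaussian noise, as a function of the noise level, determines a real random variable up to translation and reflection.
Ledoux \cite{Ledoux} and Mansanarez, Poly and Swan \cite{MPS} obtained partial results by expanding in cumulants.
Large-noise asymptotics of the Wasserstein distance between two distributions were studied in \cite{CN}.
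We also start from a large-noise expansion, and we meet the obstacle found in \cite{Ledoux}: a new cumulant first appears through a square.
In our problem, moreover, its radial part does not appear at that order at all.
We overcome both obstacles by varying the anisotropy of $\Lambda$, which has no counterpart in the conjecture of \cite{GWSV}.

Two further ideas are borrowed from other fields.
Studying an energy through its poles in a ratio of coefficients is the Bergman--Milton method for composite materials \cite{Milton}.
Recovering even Taylor coefficients from first-order perturbations of eigenvalues, and odd ones by pairing them with the lowest odd one, is the scheme of Colin de Verdi\`ere and Guillemin \cite{CG}.
Here the eigenvalues are not given, and we have to prove that enough of them can be seen in the metric of every shape with a non-radial cumulant.

The remaining sections are arranged as follows.
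Section~\ref{sec:metric} gives a variational description of the $W$-metric and examples of waveforms that it cannot distinguish.
Section~\ref{sec:exp} expands the metric for large noise in the plane.
Section~\ref{sec:poles} recovers the cumulants from the poles of the expansion.
Section~\ref{sec:main} proves the main theorems in general dimension, and Section~\ref{sec:small} treats small noise.
Section~\ref{sec:conc} lists the questions that remain open.

\section{Wasserstein metric of the affine deformation model}\label{sec:metric}

For a parametric family of distributions on $\R^d$, the squared length of a tangent vector $\dot\theta$ in the $W$-metric is
\begin{equation}\label{gW}
g^W_\theta(\dot\theta,\dot\theta)=\sup_{\psi\in C_c^\infty}\left\{2\,\dot\theta\cdot\partial_\theta\E_\theta[\psi]-\E_\theta\|\nabla\psi\|^2\right\}.
\end{equation}
For a smooth positive density with $W$-score $S$ in the direction $\dot\theta$, this equals $\E_\theta\|\nabla S\|^2$, the Wasserstein information of \cite{LZ,AM}.
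The expression \eqref{gW} also makes sense without a density.

Let $\mathcal{G}$ be the closure of $\{\nabla\psi:\psi\in C_c^\infty\}$ in the $L^2$ space of the distribution.
If the second moments are finite, a cutoff shows that $\mathcal{G}$ contains the gradients of quadratic polynomials.
If there is a continuous positive density, then $\mathcal{G}$ consists of all square integrable gradients of functions in $H^1_{\rm loc}$, by truncation, cutoff and mollification.

For a random vector $z$ with mean zero and finite covariance, a positive definite matrix $P$ and a square matrix $B$, put
\begin{equation}\label{Q}
Q[z](P,B)=\sup_{v\in\mathcal{G}}\E\left[2\,(Bz)^\top v(z)-v(z)^\top Pv(z)\right].
\end{equation}
In the model \eqref{model}, the velocity of $x$ is $\dot\mu+\Lambda^{-1}Bz$ with $B=-\dot\Lambda\Lambda^{-1}$, and \eqref{gW} is the squared norm of its projection onto the gradients.
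The constant field $\dot\mu$ is a gradient and is orthogonal to $\Lambda^{-1}Bz$.
Changing variables from $x$ to $z$, we get
\begin{equation*}
g^W_\theta(\dot\theta,\dot\theta)=\|\dot\mu\|^2+Q[z](\Lambda\Lambda^\top,B).
\end{equation*}
Thus, to know the $W$-metric is to know the function $Q[z]$.
For a non-singular matrix $T$,
\begin{equation}\label{linear}
Q[Tz](P,B)=Q[z](T^{-1}PT^{-\top},T^{-1}BT).
\end{equation}
In particular, $Q[cz]=c^2Q[z]$ for a scalar $c\ne0$, and $\mathcal{M}_f$ and $\mathcal{M}_{f^-}$ have the same $W$-metric.
The metric also determines the metrics of the marginals.

\begin{lemma}\label{lem_marg}
Let $T:\R^d\to\R^k$ be a linear surjection.
If $z$ and $Tz$ have continuous positive densities, then $Q[Tz]$ is determined by $Q[z]$ and $T$.
\end{lemma}
\begin{proof}
By \eqref{linear}, we may assume that $z=(z',z'')$ and $Tz=z'$.
We claim that
\[
Q[z'](P,B)=\lim_{\tau\to\infty}Q[z]\left({\rm diag}(P,\tau I),{\rm diag}(B,0)\right).
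\]
The right side decreases in $\tau$, and test functions of $z'$ alone show that it is at least the left side.
Let $v_\tau=(v'_\tau,v''_\tau)$ be the maximizer on the right.
The maximum equals $\E[v_\tau'^\top Pv'_\tau]+\tau\E\|v''_\tau\|^2$, which is therefore bounded.
Hence, a subsequence converges weakly to some $(v',0)\in\mathcal{G}$, which is the gradient of a function of $z'$.
Dropping the term $-\tau\E\|v''_\tau\|^2$ from \eqref{Q} and using weak upper semicontinuity gives the opposite inequality.
\end{proof}

There are two simple ways in which a waveform can be hidden from the metric.
The first is the result of \cite{Gelbrich,AM}.

\begin{proposition}\label{prop_hidden}
{\rm (a)} All spherical waveforms give the same $W$-metric.

{\rm (b)} Let $\eta$ have a compactly supported spherical waveform, and let $w$ be independent of $\eta$ with a finitely supported waveform.
For all sufficiently small $\delta>0$,
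\[
Q[\sqrt{1-\delta^2}\,w+\delta\eta](P,B)=(1-\delta^2)\,{\rm tr}(B^\top P^{-1}B)+\delta^2Q[\eta](P,B).
\]
\end{proposition}
\begin{proof}
(a) Write $B=PS+\Omega$, where $S$ is the symmetric solution of $PS+SP=B+B^\top$ and $\Omega$ is antisymmetric.
By rotation invariance, $\Omega z$ is orthogonal to $\mathcal{G}$.
So the maximizer in \eqref{Q} is $Sz$, and $Q[z](P,B)={\rm tr}(SPS)$.

(b) For small $\delta$, the distribution is supported on disjoint closed balls, and the test function can be chosen on each of them separately.
Conditionally on the ball with center $m$, the supremum is $m^\top B^\top P^{-1}Bm+\delta^2Q[\eta](P,B)$.
Now average over $m$.
\end{proof}

For example, three small bumps at the vertices of an equilateral triangle and four at the vertices of a square give the same $W$-metric.
We shall see that noise destroys this coincidence.

\section{Large-noise expansion}\label{sec:exp}

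In this section and the next, $d=2$, and $z$ has mean zero and finite moments of all orders.
Its covariance is arbitrary.
Let
\[
K(y)=\log\E[e^{y\cdot z}]=\sum_{n\ge2}K_n(y),\qquad K_n(y)=\sum_{|\alpha|=n}\kappa_\alpha\frac{y^\alpha}{\alpha!},
\]
be its cumulant series, understood as a formal power series.
We call $K_n$ \emph{radial} if it is a function of $\|y\|$.
We write $|\alpha|=|\alpha_1|+|\alpha_2|$, and $(\alpha)_\lambda=(\alpha_1)_{\lambda_1}(\alpha_2)_{\lambda_2}$ for the falling factorial, where $(N)_j=N(N-1)\cdots(N-j+1)$.

Put $x=\eps z+\xi$, which is a multiple of $z+\sigma\xi$ with $\sigma=1/\eps$.
We examine
\[
q(\eps,s)=Q[x](P,J),\qquad P=\begin{pmatrix}1&0\\0&s\end{pmatrix},\quad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad s>0.
\]
It is the supremum of $2\ell(\psi)-\Gamma(\psi,\psi)$, where
\[
\ell(\psi)=\E[(Jx)^\top\nabla\psi(x)],\qquad \Gamma(\phi,\psi)=\E[\nabla\phi(x)^\top P\nabla\psi(x)].
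\]
With $t=\eps^2$, the density of $x$ is the standard Gaussian density times $\exp L(\eps x,t)$, where
\[
L(y,t)=\log\E\left[\exp\left(y\cdot z-t\|z\|^2/2\right)\right].
\]
Since $\partial_tL=-(\Delta L+\|\nabla L\|^2)/2$, the formal expansion $L=K+tL_1+t^2L_2+\cdots$ has
\begin{equation}\label{L12}
L_1=-\tfrac12\left(\Delta K+\|\nabla K\|^2\right),\qquad L_2=-\tfrac14\left(\Delta L_1+2\nabla K\cdot\nabla L_1\right).
\end{equation}

We use the operators
\[
\partial_\omega=y_1\partial_2-y_2\partial_1,\qquad \mathcal{N}=y_1\partial_1+sy_2\partial_2,\qquad \Delta_P=\partial_1^2+s\partial_2^2.
\]
After integration by parts, the equation $\Gamma(\phi,\cdot)=\ell$ for the maximizer $\phi(x)=\Phi(\eps x)$ becomes the Poisson equation
\begin{equation}\label{poisson}
\mathcal{N}\Phi-t\Delta_P\Phi-t\nabla L^\top P\nabla\Phi=-\partial_\omega L.
\end{equation}
We solve it formally, modulo terms independent of $y$.
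Note that
\[
\mathcal{N}y^\alpha=\la\alpha\ra y^\alpha,\qquad \la\alpha\ra:=\alpha_1+s\alpha_2.
\]
So there is a unique solution $\Phi=\sum_jt^j\Phi_j(y)$ in which each $\Phi_j$ is a power series without constant term.
Its coefficients are rational functions of $s$.
The first three equations, with the constant terms on the right omitted, are
\begin{align}
\mathcal{N}\Phi_0&=-\partial_\omega K,\label{Phi0}\\
\mathcal{N}\Phi_1&=-\partial_\omega L_1+\Delta_P\Phi_0+\nabla K^\top P\nabla\Phi_0,\label{Phi1}\\
\mathcal{N}\Phi_2&=-\partial_\omega L_2+\Delta_P\Phi_1+\nabla K^\top P\nabla\Phi_1+\nabla L_1^\top P\nabla\Phi_0.\label{Phi2}
\end{align}
Let $\phi=\sum_j\eps^{2j}\Phi_j(\eps x)$.
It is a formal series in $\eps$ whose coefficients are polynomials in $x$.
On polynomials, $\ell$ and $\Gamma$ take values that are polynomial in $\eps$, so they can be applied to $\phi$ term by term.

\begin{lemma}\label{lem_asym}
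For each $s>0$, the identity $\Gamma(\phi,\psi)=\ell(\psi)$ of formal series holds for every polynomial $\psi$.
Moreover, $\hat q:=\ell(\phi)$ is the asymptotic expansion of $q(\eps,s)$ as $\eps\to0$.
\end{lemma}

The proof is in the Appendix.
Each coefficient of $\hat q$ is rational in $s$.
Hence, the metric determines it also for negative $s$, where its poles lie.

To find the poles, we use the Appell polynomials $H_\alpha=x^\alpha+(\text{lower degree})$ of $x$, defined by
\[
\sum_\alpha H_\alpha(x)\frac{a^\alpha}{\alpha!}=\exp\left(a\cdot x-\|a\|^2/2-K(\eps a)\right).
\]
Their coefficients are polynomial in $\eps$ and independent of $s$.
For $\alpha,\beta\ne0$, put $\ell_\alpha=\ell(H_\alpha)$ and $\Gamma_{\alpha\beta}=\Gamma(H_\alpha,H_\beta)$.
Applying $\ell$ and $\Gamma$ to the generating function gives
\begin{align*}
\sum_\alpha\ell_\alpha\frac{a^\alpha}{\alpha!}&=-(\partial_\omega K)(\eps a),\\
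\sum_{\alpha,\beta}\Gamma_{\alpha\beta}\frac{a^\alpha b^\beta}{\alpha!\beta!}&=a^\top Pb\;e^{a\cdot b}\exp\left(K(\eps a+\eps b)-K(\eps a)-K(\eps b)\right).
\end{align*}
Write the last exponential as $\sum w_{\lambda\nu}\eps^{|\lambda|+|\nu|}a^\lambda b^\nu$.
Since $a^\top Pb\,e^{a\cdot b}=\sum_\gamma\la\gamma\ra a^\gamma b^\gamma/\gamma!$, we obtain
\begin{equation}\label{entries}
\ell_\alpha=-\eps^{|\alpha|}\partial^\alpha\partial_\omega K(0),\qquad
\Gamma_{\alpha\beta}=\beta!\sum_{\nu-\lambda=\beta-\alpha}\eps^{|\lambda|+|\nu|}w_{\lambda\nu}\,(\alpha)_\lambda\la\alpha-\lambda\ra.
\end{equation}
Here $w_{00}=1$, and $w_{\lambda\nu}=0$ if exactly one of $\lambda,\nu$ is zero.
For $\lambda,\nu\ne0$, the part of $w_{\lambda\nu}$ that is linear in the cumulants is $\kappa_{\lambda+\nu}/(\lambda!\nu!)$.

At $\eps=0$, the matrix $\Gamma$ is diagonal with entries $\alpha!\la\alpha\ra$.
The $(\alpha,\beta)$ entry of the remainder has order at least $\big||\alpha|-|\beta|\big|+2$ in $\eps$.
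By Lemma~\ref{lem_asym}, the coordinates of $\phi$ modulo constants are $\Gamma^{-1}\ell$, and $\hat q=\ell^\top\Gamma^{-1}\ell$, where the inverse is given by the Neumann series.
A term of this series that involves an index $\beta$ has order at least $|\beta|$ in $\phi$, and at least $2|\beta|$ in $\hat q$.

Call $\alpha$ \emph{primitive} if $\alpha_1$ and $\alpha_2$ are coprime positive integers, and put $s_\alpha=-\alpha_1/\alpha_2$.
Fix a primitive $\alpha$ and keep only the indices $\beta$ with $|\beta|<2|\alpha|$.
This changes $\phi$ by $O(\eps^{2|\alpha|})$ and $\hat q$ by $O(\eps^{4|\alpha|})$.
Among these indices, only $\alpha$ has $\la\beta\ra=0$ at $s=s_\alpha$.
Denote the others collectively by $*$, and put
\[
S=\Gamma_{\alpha\alpha}-\Gamma_{\alpha*}\Gamma_{**}^{-1}\Gamma_{*\alpha},\qquad
C=\ell_\alpha-\Gamma_{\alpha*}\Gamma_{**}^{-1}\ell_*=\ell_\alpha+O(\eps^{|\alpha|+2}).
\]
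These functions of $(\eps,s)$ are holomorphic near $(0,s_\alpha)$, and $S(0,s)=\alpha!\,\alpha_2(s-s_\alpha)$.
Thus, the zero set of $S$ is a graph $s=r_\alpha(\eps)$ with $r_\alpha(0)=s_\alpha$.
We regard $r_\alpha$ as the position of a pole, shifted by the waveform.

We say that a primitive $\alpha$ is \emph{visible} if the coefficient of $y^\alpha$ in one of $\Phi_0,\Phi_1,\Phi_2$ has a pole at $s_\alpha$.
A tilde denotes the quantities belonging to a second random vector $\tilde z$.

\begin{lemma}\label{lem_pole}
Suppose that $z$ and $\tilde z$ have the same series $\hat q$, and let $\alpha$ be primitive.
Then $\ell_\alpha^2=\tilde\ell_\alpha^2$.
If $\alpha$ is visible for $z$ and $|\alpha|>4$, then also
\[
r_\alpha(\eps)-\tilde r_\alpha(\eps)=O(\eps^{2|\alpha|-8}).
\]
\end{lemma}
\begin{proof}
By block elimination, the truncated $\hat q$ equals
\[
\ell_*^\top\Gamma_{**}^{-1}\ell_*+\frac{C^2}{S}=\frac{R(\eps)}{s-r_\alpha(\eps)}+(\text{holomorphic}),\qquad
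R(\eps)=\frac{C^2}{\partial_sS}\left(\eps,r_\alpha(\eps)\right).
\]
Expand in $\eps$ and take the principal part of each coefficient at $s_\alpha$.
The result is
\[
\sum_{j\ge0}\frac{R\,(r_\alpha-s_\alpha)^j}{(s-s_\alpha)^{j+1}}.
\]
Therefore, $\hat q$ determines $R$ and $R\,(r_\alpha-s_\alpha)$ modulo $\eps^{4|\alpha|}$.
The term of order $2|\alpha|$ in $R$ is $\ell_\alpha^2/(\alpha!\,\alpha_2)$, which gives the first assertion.

Let $v$ be the order of vanishing of $C(\eps,r_\alpha(\eps))$.
The truncated $\phi$ has coordinates $\phi_\alpha=C/S$ and $\phi_*=\Gamma_{**}^{-1}(\ell_*-\Gamma_{*\alpha}\phi_\alpha)$.
Since $C/S-C(\eps,r_\alpha(\eps))/S$ is holomorphic, no term of $\phi$ of order less than $\min(v,2|\alpha|)$ has a pole at $s_\alpha$.
If $\alpha$ is visible and $|\alpha|>4$, it follows that $v\le|\alpha|+4$.
Then $R$ has order at most $2|\alpha|+8$, while $R\,(r_\alpha-\tilde r_\alpha)=O(\eps^{4|\alpha|})$.
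\end{proof}

\section{Poles and cumulants}\label{sec:poles}

By \eqref{linear}, the preceding construction is available in every orthonormal frame.
Let $\omega$ be the angle of the first axis, and let $c_n(\omega)$ be the cumulant $\kappa_{n,0}$ in that frame.
It is a trigonometric polynomial whose frequencies have the parity of $n$.
It determines $K_n$, and it is constant exactly when $K_n$ is radial.
From
\[
\frac{{\rm d}}{{\rm d}\omega}\kappa_{n-j,j}=(n-j)\kappa_{n-j-1,j+1}-j\kappa_{n-j+1,j-1},
\]
we get
\begin{equation}\label{frame}
\kappa_{n-1,1}=\frac{c_n'}{n},\qquad
\kappa_{n-2,2}=\frac{c_n''+nc_n}{n(n-1)},\qquad
\kappa_{n-3,3}=\frac{c_n'''+(3n-2)c_n'}{n(n-1)(n-2)}.
\end{equation}
The first identity, applied to the form $\partial_\omega K_n$, gives
\begin{equation}\label{amp}
\partial^{(n-1,1)}\partial_\omega K(0)=c_n''(\omega)/n.
\end{equation}

First, we show that a single non-radial cumulant makes infinitely many poles visible.

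\begin{lemma}\label{lem_visible}
Suppose that $K_n$ is not radial for some $n\ge3$.
For all but countably many $\omega$, every polynomial in $(\alpha_1,\alpha_2)$ that vanishes at all but finitely many visible indices vanishes on the line $\alpha_2=1$.
\end{lemma}
\begin{proof}
There are three cases, which do not depend on the frame.

\emph{Case 1: infinitely many $K_n$ are not radial.}
For these $n$, the function $c_n''$ has finitely many zeros.
By \eqref{Phi0} and \eqref{amp}, the index $(n-1,1)$ is visible at every other angle.
So, outside a countable set of angles, the line $\alpha_2=1$ contains infinitely many visible indices.

In the remaining cases,
\[
K=h(\|y\|^2)+\pi(y),
\]
where $\pi$ is a polynomial and $u=\partial_\omega\pi$ has some degree $n\ge3$.
Then $\Phi_0$ is a polynomial.
The series $h$ is not a polynomial.
Indeed, otherwise the moment series of $z$ would converge everywhere to $e^K$, and a projection of $z$ would contradict Marcinkiewicz's theorem \cite{Marc} that the exponential of a polynomial of degree greater than two is not a characteristic function.

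Let $\mathcal{E}=y\cdot\nabla$, and abbreviate $h'(\|y\|^2)$ to $h'$.
By \eqref{L12},
\begin{equation}\label{L1}
\nabla K=2h'y+\nabla\pi,\qquad L_1=-2h'\mathcal{E}\pi+(\text{radial series})+(\text{polynomial}).
\end{equation}
Since $y^\top P\nabla\Phi_0=-u$, equation \eqref{Phi1} gives
\[
\mathcal{N}\Phi_1=2F+(\text{polynomial in $y$}),\qquad F=h'\,(\mathcal{E}u-u)=\partial_\omega\{h'\,(\mathcal{E}\pi-\pi)\}.
\]

\emph{Case 2: $F$ is not a polynomial.}
Then $h'\,(\mathcal{E}\pi-\pi)$ has infinitely many non-radial homogeneous parts, and the argument of Case 1 applies to $\Phi_1$.

\emph{Case 3: $F$ is a polynomial.}
Then $\Phi_1$ is a polynomial.
Restricting $F$ to a line through the origin on which $\mathcal{E}u-u$ is not identically zero, we see that $h'$ is a rational function.
As it is not a polynomial, its $i$-th Taylor coefficient is $\sum_\zeta p_\zeta(i)\zeta^i$ for large $i$.
Here the $\zeta$ are finitely many distinct non-zero complex numbers, and the polynomials $p_\zeta$ are not all zero.

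Fix an angle with $c_n''(\omega)\ne0$, and put $s_0=1-n$.
By \eqref{Phi0} and \eqref{amp}, $\Phi_0$ has a simple pole at $s_0$.
Since $u$ has degree $n$, the residue is a non-zero multiple of $\chi=y_1^{n-1}y_2$.

Let $\approx$ denote equality up to two kinds of terms:
\begin{itemize}
\item polynomials in $y$ with coefficients rational in $s$;
\item finite sums of terms $e(s)\,y^\beta\,\bar h(\|y\|^2)$, where $e$ is rational and regular at $s_0$, and $\bar h$ is rational and regular at $0$.
\end{itemize}
By \eqref{L12}, $\partial_\omega L_1$ and $\partial_\omega L_2$ are of the second kind.
The constant omitted in \eqref{Phi1} is regular at $s_0$, because $\chi$ has degree at least three.
Using \eqref{L1} in \eqref{Phi2}, and then \eqref{Phi1}, we find
\begin{align*}
\mathcal{N}\Phi_2&\approx2h'\,\mathcal{N}\Phi_1-2h'\,\nabla(\mathcal{E}\pi)^\top P\nabla\Phi_0\\
&\approx2h'\left\{\Delta_P\Phi_0-\nabla(\mathcal{E}\pi-\pi)^\top P\nabla\Phi_0\right\}.
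\end{align*}
At $s=s_0$, we have $P\nabla\chi=-(n-1)y_1^{n-2}Jy$.
Hence, $h'\,\nabla(\mathcal{E}\pi-\pi)^\top P\nabla\chi=-(n-1)y_1^{n-2}F$ is a polynomial.
Also, $\Delta_P\chi=(n-1)(n-2)y_1^{n-3}y_2$.
Thus, for a constant $A\ne0$,
\begin{equation}\label{sing}
\mathcal{N}\Phi_2\approx\frac{A}{s-s_0}\,y_1^{n-3}y_2\,h'(\|y\|^2).
\end{equation}

Take a large prime $b=2j+1$ and consider $\alpha=(n-3+2i-2j,\,b)$ as $i\to\infty$.
The coefficient of $y^\alpha$ in $y^\beta\bar h(\|y\|^2)$ is either always zero, or is eventually a polynomial in $i$ times the Taylor coefficient of $\bar h$ with index $i+\text{const}$.
In $y_1^{n-3}y_2h'$, it is $\binom ij\sum_\zeta p_\zeta(i)\zeta^i$.
So, for large $i$, the coefficient of $y^\alpha$ in $\mathcal{N}\Phi_2$ is regular at $s=s_\alpha$, and its value there has the form
\begin{equation}\label{exppoly}
\sum_\zeta G_\zeta(i)\,\zeta^i.
\end{equation}
The functions $G_\zeta$ are rational, and $\zeta$ now runs over a possibly larger finite set that is independent of $b$.

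Since $s_\alpha-s_0=-2(i-nj-1)/b$, only the displayed term of \eqref{sing} contributes to the residue of $G_\zeta$ at $i=nj+1$.
This residue is a non-zero multiple of $\binom{nj+1}{j}p_\zeta(nj+1)$.
Therefore, the $G_\zeta$ are not all zero when $b$ is large.
For large primes $b$, the numbers $\zeta^b$ are also distinct.
Distinct exponential sequences are linearly independent over the rational functions, so \eqref{exppoly} is non-zero for infinitely many $i$ in each residue class modulo $b$.
Choose a class in which $b$ does not divide $\alpha_1$.
The corresponding $\alpha$ are primitive, and division by $\la\alpha\ra$ shows that they are visible.

We have found infinitely many visible indices on each of infinitely many lines $\alpha_2=b$.
A polynomial vanishing at all but finitely many of them is identically zero.
\end{proof}

Next, we compute the shift of a pole.
Give $\kappa_\beta$ the weight $|\beta|$.
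By \eqref{entries}, the coefficient of $\eps^m$ in $\alpha_2r_\alpha(\eps)$ is a polynomial of weight $m$ in the cumulants, which we denote by $\rho_m(\alpha)$.
In the rest of this section, $\la\cdot\ra$ is evaluated at $s=s_\alpha$.
For $\delta\in\mathbb{Z}^2$, define
\[
U_n(\alpha,\delta)=\sum\frac{\kappa_{\lambda+\nu}}{\lambda!\nu!}(\alpha)_\lambda\la\lambda\ra,\qquad
V_n(\alpha,\delta)=\sum\frac{\kappa_{\lambda+\nu}}{\lambda!\nu!}(\alpha+\delta)_\nu\la\lambda\ra,
\]
where both sums are over $\lambda,\nu\ne0$ with $|\lambda|+|\nu|=n$ and $\nu-\lambda=\delta$.

\begin{lemma}\label{lem_shift}
{\rm (a)} For even $m=2j$, the part of $\rho_m(\alpha)$ that is linear in the cumulants is $U_m(\alpha,0)$.
On the line $\alpha=(N,1)$,
\begin{equation}\label{even}
U_m(\alpha,0)=\frac{(N)_j}{j!(j-1)!}\cdot\frac{(m-2)c_m-c_m''}{2(m-1)}.
\end{equation}

{\rm (b)} Let $3\le k<n$ be odd and $|\alpha|>k$.
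The part of $\rho_{k+n}(\alpha)$ that is bilinear in $K_k$ and $K_n$ is the sum of a polynomial in $\alpha_1,\alpha_2,1/\alpha_2$ and
\begin{equation}\label{bil}
2\sum_{0<|\delta|\le k}\frac{V_k(\alpha,\delta)\,U_n(\alpha,\delta)}{\la\delta\ra}.
\end{equation}
On the line $\alpha=(N,1)$, the residue of this rational function at $N=1-k$ is a non-zero constant times
\begin{equation}\label{odd}
\kappa_{k-1,1}\left(\kappa_{n-1,1}-\frac{n-k}{4}\,\kappa_{n-3,3}\right).
\end{equation}
\end{lemma}
\begin{proof}
Put $\beta=\alpha+\delta$.
At $s=s_\alpha$, we have $\la\alpha-\lambda\ra=-\la\lambda\ra$ and $\la\beta\ra=\la\delta\ra$.
Also, $\beta!(\alpha)_\lambda=\alpha!(\beta)_\nu$ when $\nu-\lambda=\delta$.
So, by \eqref{entries}, the part of $\Gamma_{\alpha\beta}$ that is linear in $K_n$ is
\begin{equation}\label{UV}
-\eps^n\beta!\,U_n(\alpha,\delta)=-\eps^n\alpha!\,V_n(\alpha,\delta).
\end{equation}

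(a) The linear part of $S$ is that of $\Gamma_{\alpha\alpha}$, and $\partial_sS=\alpha!\,\alpha_2$ at $\eps=0$.
This proves the first statement.
If $\alpha=(N,1)$, only $\lambda=\nu=(j,0)$ and $\lambda=\nu=(j-1,1)$ contribute, and
\[
U_m(\alpha,0)=\frac{(N)_j}{j!(j-1)!}\left(\kappa_{m,0}-j\kappa_{m-2,2}\right).
\]
Now use \eqref{frame}.

(b) We may set all cumulants except those of orders $k$ and $n$ to zero.
Since these orders are odd, $S$ has no term linear in the cumulants, for any $s$.
Hence, the bilinear part of $\alpha_2r_\alpha$ is that of $-S/\alpha!$ at $s=s_\alpha$.
By \eqref{entries}, the term $\Gamma_{\alpha\alpha}$ contributes a polynomial in $\alpha_1,\alpha_2,1/\alpha_2$.
By \eqref{UV}, the term $\Gamma_{\alpha*}\Gamma_{**}^{-1}\Gamma_{*\alpha}$ contributes \eqref{bil}.
The condition $|\alpha|>k$ ensures that $\la\delta\ra\ne0$ and $|\alpha+\delta|<2|\alpha|$.
Terms in which $\alpha+\delta$ has a negative entry may be included, because $U_n(\alpha,\delta)=0$ for them.

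On the line $\alpha=(N,1)$, we have $\la\delta\ra=\delta_1-N\delta_2$.
It vanishes at $N=1-k$ only for $\delta=\pm(k-1,-1)$.
For $\delta=(k-1,-1)$, the only term of $V_k$ has $\nu=(k-1,0)$.
It contains the factor $N+k-1$, which cancels the pole.

For $\delta=(1-k,1)$, the only term has $\lambda=(k-1,0)$ and $\nu=(0,1)$, so that $V_k=2\kappa_{k-1,1}/(k-2)!$.
Put $l=(n-k)/2$ and $j=k-1+l$.
Since $(\alpha)_\lambda=0$ for $\lambda_2\ge2$, the terms of $U_n$ are those with
\[
(\lambda,\nu)=\left((j,0),(l,1)\right)\quad\text{and}\quad\left((j-1,1),(l-1,2)\right).
\]
They add up to
\[
U_n=\frac{(N)_j}{(j-1)!\,l!}\left(\kappa_{n-1,1}-\frac l2\,\kappa_{n-3,3}\right).
\]
Finally, $(N)_j\ne0$ at the negative number $N=1-k$.
\end{proof}

\begin{proposition}\label{prop_plane}
Let $z$ and $\tilde z$ be random vectors in $\R^2$ with mean zero, equal covariances and finite moments of all orders.
Suppose that $K_n$ is not radial for some $n\ge3$.
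If $Q[z+\sigma\xi]=Q[\tilde z+\sigma\xi]$ for an unbounded set of $\sigma$, then $\tilde K(y)=K(y)$ or $\tilde K(y)=K(-y)$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem_asym}, the two series $\hat q$ agree in every frame.
Lemma~\ref{lem_pole} and \eqref{amp} give $(c_n'')^2=(\tilde c_n'')^2$.
Trigonometric polynomials have no zero divisors, so $\tilde K_n=\pm K_n$ for each odd $n$, with a sign that may depend on $n$.

Let $k$ be the least odd order with $K_k\ne0$, if there is one.
Replacing $\tilde z$ by $-\tilde z$ if necessary, we arrange that $\tilde K_k=K_k$.
Let $n>k$ be the least odd order with $\tilde K_n\ne K_n$.
If there is no such $k$ or no such $n$, read $k+n$ as $\infty$ below.
By Lemma~\ref{lem_pole}, for each $m$ and each frame,
\begin{equation}\label{rho}
\rho_m(\alpha)=\tilde\rho_m(\alpha)\quad\text{for all but finitely many visible $\alpha$}.
\end{equation}

We show by induction that $\tilde K_m=K_m$ for even $m<k+n$.
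The case $m=2$ is assumed, so let $m\ge4$.
A monomial of even weight with one factor of odd order has a second one, and factors of odd order below $k$ vanish.
Thus, every non-linear monomial of weight $m$ has the same value for $z$ and $\tilde z$.
Consequently, $\rho_m-\tilde\rho_m$ is $U_m(\alpha,0)$ evaluated on $K_m-\tilde K_m$.
Put $e=c_m-\tilde c_m$.
From \eqref{rho}, Lemma~\ref{lem_visible} and \eqref{even}, we get $e''=(m-2)e$ outside a countable set of angles, and hence everywhere.
Since $e$ is periodic and $m>2$, it is zero.

Suppose now that $m=k+n$ is finite.
By the same reasoning, $\rho_m-\tilde\rho_m$ is the sum of two terms: the linear part evaluated on $K_m-\tilde K_m$, and the bilinear part evaluated on $K_k$ and $K_n-\tilde K_n$.
For $|\alpha|>k$, this is a rational function of $\alpha$.
Its denominator is a product of factors $\alpha_2$ and $\delta_1\alpha_2-\delta_2\alpha_1$ with $\delta\ne0$, none of which vanishes identically on the line $\alpha_2=1$.
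By \eqref{rho} and Lemma~\ref{lem_visible}, its restriction to this line is zero outside a countable set of angles.
The linear part has no pole on the line.
So \eqref{odd}, evaluated on $K_k$ and $K_n-\tilde K_n$, vanishes at every angle.

The first factor $c_k'/k$ is a non-zero trigonometric polynomial, so the second factor is identically zero.
By \eqref{frame}, the second factor is obtained from $c_n-\tilde c_n$ by multiplying the Fourier coefficient of odd frequency $j$ by
\[
\frac{\sqrt{-1}\,j}{n}\left(1-\frac{(n-k)(3n-2-j^2)}{4(n-1)(n-2)}\right).
\]
As $j^2\ge1$ and $k\ge3$, the fraction in parentheses is less than $3/4$.
Hence $c_n=\tilde c_n$, contrary to the choice of $n$.
Therefore, $k+n=\infty$ and all cumulants agree.
\end{proof}

\section{Determination of the waveform}\label{sec:main}

We return to general dimension, with the same notation for cumulants.

\begin{lemma}\label{lem_sign}
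Suppose that for each $u$ in a non-empty open subset of $\R^d$, there is a sign such that $\tilde K(\tau u)=K(\pm\tau u)$ as series in $\tau$.
Then $\tilde K(y)=K(y)$ or $\tilde K(y)=K(-y)$.
\end{lemma}
\begin{proof}
We have $\tilde K_m=K_m$ for even $m$, and $\tilde K_i\tilde K_j=K_iK_j$ for odd $i$ and $j$.
These polynomial identities hold on the open set, and hence everywhere.
Taking $i=j$ gives $\tilde K_i=\pm K_i$, and taking $i\ne j$ shows that the signs of the non-zero terms agree.
\end{proof}

\begin{lemma}\label{lem_dim}
Proposition~\ref{prop_plane} holds in $\R^d$ for every $d\ge2$.
\end{lemma}
\begin{proof}
Let $K_n$ be non-radial with $n\ge3$.
The vectors $u$ and $\nabla K_n(u)$ are linearly independent for $u$ in a non-empty open set.
The restriction of $K_n$ to the plane that they span is not radial.
By Lemma~\ref{lem_marg}, Proposition~\ref{prop_plane} applies to the orthogonal projections of $z$ and $\tilde z$ onto this plane.
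Now use Lemma~\ref{lem_sign}.
\end{proof}

\begin{theorem}\label{th_main}
Let $f$ and $g$ be waveforms on $\R^d$, $d\ge2$, with finite moments of all orders, and let $f$ be determined by its moments.
The following are equivalent.
\begin{enumerate}
\item[\rm (i)] $\mathcal{M}_{f_\sigma}$ and $\mathcal{M}_{g_\sigma}$ have the same $W$-metric for an unbounded set of $\sigma>0$.
\item[\rm (ii)] They have the same $W$-metric for every $\sigma\ge0$.
\item[\rm (iii)] Either $f$ and $g$ are both spherical, or $g\in\{f,f^-\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop_hidden}(a) and \eqref{linear} show that (iii) implies (ii), which implies (i).
Assume (i).

If $f$ is spherical, then $Q(P,\Omega)=0$ for $f_\sigma$ and every antisymmetric $\Omega$.
The same holds for $g_\sigma$ at some $\sigma>0$.
By \eqref{Q}, $\E[(\Omega x)^\top\nabla\psi(x)]=0$ for $x\sim g_\sigma$ and every $\psi\in C_c^\infty$, so $g_\sigma$ is rotation invariant.
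Dividing its characteristic function by the Gaussian factor shows that $g$ is spherical.

If $f$ is not spherical, then its moments are not all rotation invariant, because they determine $f$.
Thus, some $K_n$ is not radial, and $n\ge3$ because the covariance is the identity.
By Lemma~\ref{lem_dim}, $g$ or $g^-$ has the moments of $f$, and hence equals $f$.
\end{proof}

This gives a converse to Gelbrich's theorem.
Let $D_W$ denote the square of the $L^2$-Wasserstein distance.

\begin{corollary}
Let $f$ and $g$ be as in Theorem~\ref{th_main}.
Suppose that, for an unbounded set of $\sigma$, the function $(\theta,\theta')\mapsto D_W[p_\theta,p_{\theta'}]$ is the same on $\mathcal{M}_{f_\sigma}$ and $\mathcal{M}_{g_\sigma}$.
Then \eqref{alt} holds.
\end{corollary}
\begin{proof}
Along a smooth curve of parameters, the squared speed with respect to the Wasserstein distance equals \eqref{gW} at almost every time \cite[Theorem 8.3.1 and Proposition 8.4.5]{AGS}.
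The function $Q$ is continuous, being quadratic in $B$, and monotone and homogeneous of degree $-1$ in $P$.
So $D_W$ determines the $W$-metric.
\end{proof}

Theorem~\ref{th_main} uses a family of metrics indexed by the noise level.
In the following two models, one metric already contains the necessary family, and the spherical exception disappears.
Let $\gamma_2$ be the standard Gaussian distribution on $\R^2$.

\begin{theorem}\label{th_single}
Let $f$ and $g$ be waveforms on $\R^d$ with finite moments of all orders, and let $f$ be determined by its moments.
Each of the following conditions implies $g\in\{f,f^-\}$.
\begin{enumerate}
\item[\rm (a)] We have $d\ge2$, and the model
\[
x=\mu+\Lambda^{-1}z+\Sigma^{1/2}\xi
\]
with parameter $(\mu,\Lambda,\Sigma)$, where $\Sigma$ is positive definite, has the same $W$-metric for $z\sim f$ and $z\sim g$.
\item[\rm (b)] We have $d\ge1$, both waveforms have continuous positive densities, and the noiseless models $\mathcal{M}_{f\otimes\gamma_2}$ and $\mathcal{M}_{g\otimes\gamma_2}$ on $\R^{d+2}$ have the same $W$-metric.
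\end{enumerate}
\end{theorem}
\begin{proof}
Let $z\sim f$ and $\tilde z\sim g$.
It suffices to show that $\tilde K(y)=K(\pm y)$, a statement symmetric in $z$ and $\tilde z$.

(a) If both cumulant series are quadratic, there is nothing to prove.
Otherwise, we may assume that $K_n\ne0$ for some $n\ge3$.
Choose a non-singular $A$ such that $K_n(A^\top y)$ is not radial.
We can take $A=I$ if $K_n$ is not radial, and any non-scalar positive diagonal matrix if it is.
For fixed $\sigma$, put $\Lambda^{-1}=TA$ and $\Sigma=\sigma^2TT^\top$, with $T$ non-singular.
The resulting submodel is the affine deformation model of $Az+\sigma\xi$.
Thus, $Q[Az+\sigma\xi]=Q[A\tilde z+\sigma\xi]$ for every $\sigma>0$, and Lemma~\ref{lem_dim} applies to $Az$ and $A\tilde z$.

(b) Let $(\eta_1,\eta_2)\sim\gamma_2$ be independent of $z$, and fix a unit vector $u$.
The linear image
\[
\left(u\cdot z+\sigma\eta_1,\ \sqrt{1+\sigma^2}\,\eta_2\right)
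\]
of $(z,\eta_1,\eta_2)$ has the distribution of $(u\cdot z,\eta_2)+\sigma\xi$.
By Lemma~\ref{lem_marg}, its function $Q$ is unchanged when $z$ is replaced by $\tilde z$.
If $u\cdot z$ or $u\cdot\tilde z$ has a non-zero cumulant of order $n\ge3$, then the corresponding planar form is a non-zero multiple of $y_1^n$, which is not radial.
In that case, Proposition~\ref{prop_plane} gives $\tilde K(\tau u)=K(\pm\tau u)$.
Otherwise, both sides equal $\tau^2/2$.
Lemma~\ref{lem_sign} completes the proof.
\end{proof}

Part (b) shows the contrast between the two geometries on one and the same model.
When finite, the Fisher metric of $\mathcal{M}_{f\otimes\gamma_2}$ is a fixed quadratic form in $(\Lambda\dot\mu,\dot\Lambda\Lambda^{-1})$, and so it depends on finitely many integrals of $f$.
The $W$-metric determines $f$ up to reflection in an infinite-dimensional class.

\section{Small noise}\label{sec:small}

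The expansion was taken at large noise.
For compactly supported waveforms, analyticity carries the conclusion down to arbitrarily small noise.

\begin{lemma}\label{lem_analytic}
If $z$ is bounded, then $Q[z+\sigma\xi](P,B)$ is real analytic in $\sigma>0$ for every $P$ and $B$.
\end{lemma}
\begin{proof}
Put $t=\sigma^{-2}$.
By \eqref{linear}, we may consider $y=tz+\sqrt t\,\xi$, whose density is
\[
p_t(y)=(2\pi t)^{-d/2}\exp\left(-\frac{\|y\|^2}{2t}+L(y,t)\right).
\]
Fix $t_0>0$.
The function $\exp(L(y,t)-L(y,t_0))$ is the conditional mean, given $y$ at $t_0$, of $\exp(-(t-t_0)\|z\|^2/2)$.
It is uniformly close to $1$ for complex $t$ near $t_0$.
It follows that $L(\cdot,t)-L(\cdot,t_0)$ and $\nabla L(\cdot,t)$ are analytic in $t$ with values in the bounded functions.
Consequently, $v_t=\sqrt{p_t}\,By$ is analytic with values in $L^2({\rm d}y)$.

Let $\mathcal{H}$ be the Hilbert space of functions $\psi$ with $\psi$, $\nabla\psi$ and $y\psi$ in $L^2({\rm d}y)$.
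It is compactly embedded in $L^2$, and $C_c^\infty$ is dense in it.
The operators
\[
D_t\psi=\nabla\psi+\frac12\left(\frac yt-\nabla L(y,t)\right)\psi
\]
form an analytic family of bounded operators from $\mathcal{H}$ to $L^2$.
For real $t$, they satisfy $D_t(\sqrt{p_t}\,\phi)=\sqrt{p_t}\,\nabla\phi$.
Thus, the kernel of $D_t$ is spanned by $\sqrt{p_t}$, and
\[
Q[y](P,B)=\sup_{\psi\in\mathcal{H}}\left\{2(v_t,D_t\psi)-(D_t\psi,PD_t\psi)\right\},
\]
where $(\cdot,\cdot)$ is the $L^2$ inner product.

For real $t$, the hyperplane $\mathcal{H}_0=\{\psi:(\psi,\sqrt{p_{t_0}})=0\}$ is a complement of this kernel, so we may restrict the supremum and $D_t$ to it.
Integration by parts gives
\[
\left\|\nabla\psi+\frac{y}{2t}\psi\right\|_{L^2}^2=\|\nabla\psi\|_{L^2}^2+\frac{\|y\psi\|_{L^2}^2}{4t^2}-\frac{d}{2t}\|\psi\|_{L^2}^2.
\]
Since $\nabla L$ is bounded, $\|\psi\|_{\mathcal{H}}$ is at most a constant times $\|D_{t_0}\psi\|_{L^2}+\|\psi\|_{L^2}$.
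By compactness of the embedding, $D_{t_0}$ is bounded below on $\mathcal{H}_0$.
Therefore, $D_t^*PD_t$ is invertible on $\mathcal{H}_0$ for real $t$ near $t_0$.
The supremum equals $(v_t,D_t(D_t^*PD_t)^{-1}D_t^*v_t)$, which is real analytic.
\end{proof}

\begin{theorem}\label{th_small}
Let $f$ and $g$ be compactly supported waveforms on $\R^d$, $d\ge2$.
Suppose that they are not both spherical and that $g\notin\{f,f^-\}$.
Then the set of $\sigma>0$ for which $\mathcal{M}_{f_\sigma}$ and $\mathcal{M}_{g_\sigma}$ have the same $W$-metric has only finitely many points in $[\sigma_0,\infty)$, for every $\sigma_0>0$.
\end{theorem}
\begin{proof}
Compactly supported distributions are determined by their moments, so the set is bounded by Theorem~\ref{th_main}.
If it had a positive accumulation point, it would be all of $(0,\infty)$ by Lemma~\ref{lem_analytic}.
\end{proof}

For any two such waveforms, one noise level drawn from a continuous distribution, however small, separates the two metrics with probability one.
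This applies in particular to the triangle and the square after Proposition~\ref{prop_hidden}.

\section{Conclusion}\label{sec:conc}

In dimension at least two, and among waveforms determined by their moments, we have found all coincidences of the Wasserstein metric of affine deformation models that persist under Gaussian noise.
They are the reflection and the change of radial profile of a spherical waveform.
In this sense, the independence of the metric from the waveform in \cite{Gelbrich,AM} is peculiar to elliptical models.
For any other such waveform, the cost of an infinitesimal rotation, as a function of the deformation and the noise level, determines the shape up to reflection.

Several questions are not settled here.
The noiseless counterexamples of Proposition~\ref{prop_hidden} have disconnected support.
We do not know whether \eqref{alt} follows from equality of the noiseless metrics for positive densities, or for uniform distributions on convex bodies.
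Our argument does not cover heavy tails, nor the model of Theorem~\ref{th_single}(a) with $\Sigma$ fixed.
It would also be of interest to recover the waveform from the Riemannian manifold alone, without the coordinates $\theta$, and to obtain stability estimates.

\appendix

\section{Proof of the asymptotic expansion}

We prove Lemma~\ref{lem_asym}.
Fix $s>0$ and an integer $M$, and let $\phi_M$ be the sum of the terms of $\phi$ of order at most $M$.
It is a polynomial in $\eps$ and $x$.
Constants $A$ below may depend on $s$, $M$ and the distribution of $z$, but not on $\eps$.

Let $z'$ be $z$ conditioned on $\|z\|\le\eps^{-1/2}$.
In this appendix, a prime marks the quantities defined with $z'$ in place of $z$.
By Markov's inequality, each moment of $z'$ differs from that of $z$ by $O(\eps^j)$ for every $j$.
Let $p'$ be the density of $\eps z'+\xi$.
For small $\eps$,
\[
-\nabla^2\log p'(x)=I-\eps^2\,{\rm Cov}[z'\mid x]\succeq(1-\eps)I\succeq I/2.
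\]
The Brascamp--Lieb inequality \cite{BL} therefore gives ${\rm Var}'[\psi]\le2\,\E'\|\nabla\psi\|^2$.

Consider
\[
\nabla L'(\eps x,\eps^2)=\frac{\E[z'\exp(\eps x\cdot z'-\eps^2\|z'\|^2/2)]}{\E[\exp(\eps x\cdot z'-\eps^2\|z'\|^2/2)]}.
\]
We claim that it differs from the formal series $\nabla L(\eps x,\eps^2)$, truncated at order $M$, by at most $A\eps^{M+1}(1+\|x\|)^A$.
If $\|x\|\le\eps^{-1/2}$, the exponent has absolute value at most $3/2$.
The denominator is then at least $e^{-3/2}$, and the claim follows from Taylor's formula for the exponential and the comparison of moments.
If $\|x\|>\eps^{-1/2}$, then $\|\nabla L'\|\le\eps^{-1/2}<\|x\|$, the truncated series is bounded by a fixed polynomial, and $1\le\eps^{M+1}\|x\|^{2M+2}$.
This proves the claim.

Let $\psi$ be the sum of a polynomial and a function in $C_c^\infty$.
Integration by parts gives $\ell'(\psi)-\Gamma'(\phi_M,\psi)=\E'[e\psi]$, where
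\[
e(x)=-\eps(Jx)^\top\nabla L'-x^\top P\nabla\phi_M+\Delta_P\phi_M+\eps\nabla L'^\top P\nabla\phi_M
\]
and $\nabla L'$ is evaluated at $(\eps x,\eps^2)$.
By \eqref{poisson} and the claim, $e$ differs from a constant by at most $A\eps^{M+1}(1+\|x\|)^A$.
Taking $\psi=1$ shows that $\E'[e]=0$.
The Cauchy--Schwarz inequality and the variance bound now yield
\begin{equation}\label{residual}
|\ell'(\psi)-\Gamma'(\phi_M,\psi)|\le A\eps^{M+1}\,\Gamma'(\psi,\psi)^{1/2}.
\end{equation}
For a fixed polynomial $\psi$, removing the primes changes the left side by $O(\eps^j)$ for every $j$.
Since $M$ is arbitrary, this proves the formal identity $\Gamma(\phi,\psi)=\ell(\psi)$.

Put $q_M=2\ell(\phi_M)-\Gamma(\phi_M,\phi_M)$.
By the formal identity, $q_M$ agrees with $\ell(\phi)$ through order $M$.
Clearly $q\ge q_M$.
Writing a test function as $\phi_M+\psi$ and using \eqref{residual}, we obtain
\[
q'\le2\ell'(\phi_M)-\Gamma'(\phi_M,\phi_M)+A^2\eps^{2M+2}=q_M+O(\eps^{2M+2}).
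\]
Finally, split the expectation in \eqref{Q} according to whether $\|z\|\le\eps^{-1/2}$.
On the complement, use the pointwise bound $2(Jx)^\top v-v^\top Pv\le A\|x\|^2$.
Since $q'\ge0$,
\[
q\le q'+A\,\E\left[\|x\|^2\,1\{\|z\|>\eps^{-1/2}\}\right]\le q_M+O(\eps^{2M+2}).
\]
Thus, $q=q_M+O(\eps^{2M+2})$ for every $M$, which proves the lemma.

\end{document}
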